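# Minimax Rates for a Partially Identified Logit Model Without Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamer and Walker (2026) obtain a posterior for an identified set from a nonparametric posterior for conditional choice probabilities. For convex models, they verify consistency under a Slater condition. This paper determines the cost of removing that condition in the logit model with arbitrarily missing outcomes. There are $d$ covariates with a density bounded above and below, the log-odds bounds lie in an $\alpha$-Hölder ball, and the probability of a missing outcome exceeds a small constant. Let $\varepsilon_n=(\log n/n)^{\alpha/(2\alpha+d)}$. For $\alpha\ge2$, the minimax Hausdorff rate under correct specification is $\varepsilon_n^{2^{1-d}}$ whenever the covariate support is a polytope. Each additional covariate therefore costs a square root. On a ball with $d\ge2$, the rate is $\varepsilon_n^{1/2}$. For both supports, I find the exact rate for every $\alpha>0$ and every small Slater margin, and a posterior that attains it. On one smooth convex support in the plane, no estimator is uniformly consistent for any $\alpha$.

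## 1. Introduction

### 1.1 Overview.

Tamer and Walker (2026), henceforth TW, treat an identified set as a function of a conditional probability mass function (PMF). Their approach leaves continuous covariates undiscretized. For correctly specified convex models, their consistency argument combines uniform convergence of the PMF with a Slater point, that is, a parameter satisfying every inequality with a margin $\eta>0$. The proof of their Proposition 4 turns an error $\delta$ in the inequalities into an error of order $\delta/\eta$ in the set.

The margin is small when the inequalities nearly pin down some linear combination of the parameters. It is then natural to ask whether the factor $1/\eta$ comes from the proof, from the prior, or from the statistical problem. I answer this question for the first example below, and give an error bound for the second.

**Example 1 (Logit with Missing Outcomes).** A binary outcome equals one with probability $\Lambda(\gamma(X))$, where $\Lambda$ is the logistic function and $\gamma(x)=\gamma_0+\gamma_1x_1+\dots+\gamma_dx_d$. The outcome may be missing for arbitrary reasons. Let $p_1(x),p_2(x),p_3(x)$ be the conditional probabilities of an observed one, a missing value, and an observed zero. The sharp restrictions (Manski, 1989; Manski and Tamer, 2002) are
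$$L(x)\le\gamma(x)\le U(x),\qquad L=\Lambda^{-1}(p_1),\quad U=\Lambda^{-1}(p_1+p_2).$$

**Example 2 (Linear Systems with Affine Coefficients).** The restrictions are $A(x)\gamma\ge b(x)$, where $\gamma\in\mathbb R^{d_\gamma}$, the known matrix $A(x)$ is affine in $x$, and $b$ depends on the PMF. This class contains Example 1 and belongs to TW's class of linear systems.

If the covariates have a fixed finite support, no Slater point is needed in either example. Hoffman's (1952) bound makes a nonempty identified set Lipschitz in $b$. Continuous covariates change this, as three findings show.

First, consider Example 1 with $\alpha$-Hölder bounds that stay apart, a covariate density bounded above and below, and a small margin $\eta\ge0$. The minimax Hausdorff risk has exact order
$$\varepsilon_n(\varepsilon_n+\eta)^{\rho-1}.$$
With $\kappa=(1-1/\min\{\alpha,2\})_+$, the exponent is $\rho=\kappa^{d-1}$ on every polytope, including TW's unit cube. It is $\rho=\kappa$ on balls and ellipsoids with $d\ge2$. For $\alpha=2$ and five covariates, the power of $\log n/n$ is $2/9$ with a fixed positive margin. Without a margin it is $1/9$ on the ball and $1/72$ on the cube.

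Second, the loss comes from the geometry of the support. On every polytope with $d\ge2$, there is a one-parameter family with polynomial bounds on which no estimator beats $n^{-1/2^d}$. On a particular smooth convex support, uniform consistency is impossible at every smoothness level.

Third, Bayesian methods reach these limits. On polytopes and ellipsoids, the posterior for a relaxed identified set attains the minimax rate under a simple prior, without knowledge of $\eta$. On the cube, TW's Matérn prior with matched smoothness $\alpha>1+d/2$ is consistent with neither a Slater point nor a relaxation, if one reports the pseudo-identified set computed over the whole support.

### 1.2 Literature.

Hausdorff rates for set estimators are usually derived from a condition under which violations grow quickly away from the identified set (Chernozhukov, Hong and Tamer, 2007; Menzel, 2014). Kaido, Molinari and Stoye (2022) relate such conditions to constraint qualifications. The closest statistical work is Armstrong (2014). Under conditions of this kind, he obtains the rate $\varepsilon_n$ for $\alpha\le2$ in models that include interval regression. An example in the appendix of his working paper shows that his estimator can be slower without them. Voronin (2025) shows that the value of a finite linear program with an estimated coefficient matrix has no uniformly consistent estimator. Here the coefficient matrix is known, no growth condition is assumed, and the lower bounds apply to all estimators. To my knowledge, the rates and their dependence on the support are new.

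Repeated square roots are familiar in optimization. They appear in error bounds for convex quadratic inequalities (Wang and Pang, 1994) and linear matrix inequalities (Sturm, 2000). The recent preprint arXiv:2612.36997 gives exponents for finitely many convex polynomial inequalities. My least favorable example is modeled on Sturm's chain of quadratic constraints, and my induction follows the idea of facial reduction (Borwein and Wolkowicz, 1981). The error bound needed here must hold for a continuum of constraints, uniformly over a Hölder ball of right-hand sides with no algebraic structure. Kruger et al. (2019) and Camacho, Cánovas and Parra (2022) study general criteria and constants for error bounds in semi-infinite systems.

I also borrow several standard devices. Averaging with a Slater point is due to Robinson (1975). Lemma 1 is a one-sided relative of Glaeser's (1963) inequality. The testing argument uses a bump at an unknown location, as in Stone (1982). Passing from $L^2$ contraction to stronger norms by interpolation follows Giné and Nickl (2011) and TW.

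### 1.3 Outline.

Section 2 defines the statistical problem. Section 3 gives the minimax rate and the error bound behind it. Section 4 treats posteriors, Section 5 gives two further lower bounds, and Section 6 concludes. The appendices contain all proofs.

## 2. Statistical Framework

### 2.1 Data and Identified Sets.

Unless stated otherwise, the model is Example 1. The data are $n$ i.i.d. copies of $(Y,X)$, where $Y\in\{1,2,3\}$ has conditional PMF $p$. I identify $p$ with the pair $(L,U)$, and $\gamma\in\mathbb R^{d+1}$ with the affine function $\gamma(\cdot)$.

**Assumption 1 (Covariates).** The support $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The law of $X$ is fixed and has a density bounded away from zero and infinity on $\mathcal X$.

The criterion, the identified set, and the Slater margin are
$$Q(\gamma,p)=\sup_{\mathcal X}\max\{L-\gamma,\ \gamma-U,\ 0\},\qquad \Gamma_I(p)=\{\gamma:Q(\gamma,p)=0\},$$
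$$s(p)=\max_\gamma\ \inf_{\mathcal X}\min\{\gamma-L,\ U-\gamma\}.$$
The model is correctly specified exactly when $s(p)\ge0$.

Let $\|\cdot\|_\alpha$ be the Hölder norm on $\mathcal X$ that uses $\lceil\alpha\rceil-1$ derivatives, so $\|\cdot\|_1$ is the Lipschitz norm. For $M>0$, $g\in(0,1]$ and $\eta\ge0$, set
$$\mathcal P(\alpha,\eta)=\{p:\ \|L\|_\alpha\le M,\ \|U\|_\alpha\le M,\ U-L\ge g,\ s(p)\ge\eta\}.$$
All three response probabilities are bounded away from zero on this class. The minimax risk is
$$R_n(\alpha,\eta)=\inf_{\hat\Gamma}\ \sup_{p\in\mathcal P(\alpha,\eta)}E_p\big[d_{\mathcal H}(\hat\Gamma,\Gamma_I(p))\wedge1\big],$$
where $d_{\mathcal H}$ is the Hausdorff distance for the Euclidean norm $|\cdot|$. Estimators may be randomized, so a draw from any posterior counts as one.

### 2.2 Covariate Supports.

Call $\mathcal X$ *round* if its boundary contains no line segment and $\mathcal X=\mathcal K+r_0B$ for a compact convex $\mathcal K$, a radius $r_0>0$, and the closed unit ball $B$. Balls and ellipsoids are round.

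**Assumption 2 (Support).** Either $\mathcal X$ is a polytope, or $d\ge2$ and $\mathcal X$ is round.

Throughout, with $0^0=1$,
$$\beta=\min\{\alpha,2\},\qquad\kappa=(1-1/\beta)_+,\qquad
\rho=\begin{cases}\kappa^{d-1}&\text{for a polytope,}\\ \kappa&\text{for a round support.}\end{cases}$$
Positive constants $c,C$ may change between lines. They never depend on $n$, $\eta$, or the member of $\mathcal P(\alpha,\eta)$.

## 3. Minimax Rates for the Identified Set

### 3.1 General Theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $\alpha,M>0$. For every sufficiently small $g>0$, there are $\eta_0,c,C>0$ and $N$ such that*
$$c\,\varepsilon_n(\varepsilon_n+\eta)^{\rho-1}\ \le\ R_n(\alpha,\eta)\ \le\ C\,\varepsilon_n(\varepsilon_n+\eta)^{\rho-1}$$
*for all $n\ge N$ and $\eta\in[0,\eta_0]$.*

Under correct specification alone ($\eta=0$), the rates are as follows. An entry of $1$ means that no estimator is uniformly consistent.

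| Support | $\alpha\le1$ | $1<\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|
| Interval | $\varepsilon_n$ | $\varepsilon_n$ | $\varepsilon_n$ |
| Round, $d\ge2$ | $1$ | $\varepsilon_n^{1-1/\alpha}$ | $\varepsilon_n^{1/2}$ |
| Polytope, $d\ge2$ | $1$ | $\varepsilon_n^{(1-1/\alpha)^{d-1}}$ | $\varepsilon_n^{2^{1-d}}$ |

When $\eta\ge\varepsilon_n$, the risk has order $\varepsilon_n/\eta^{1-\rho}$. The factor $1/\eta$ is therefore unimprovable when $\alpha\le1$ and $d\ge2$. On the cube, no degree of Hölder smoothness and no prior can improve it by more than the factor $\eta^{2^{1-d}}$. These are worst-case statements. With a fixed positive margin, the rate is $\varepsilon_n$.

The mechanism is easiest to see on the cube with $\alpha\ge2$. Follow the edges through the vertices $0,\ e_1,\ e_1+e_2,\dots$ Suppose a bound touches $\gamma$ at one vertex and leaves it quadratically along the next edge. Slack $\sigma$ at that vertex allows the slope along the edge to move by about $\sqrt\sigma$. This creates slack $\sqrt\sigma$ at the following vertex, where the other bound touches. The square root is taken $d-1$ times.

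### 3.2 Error Bounds.

The upper bound rests on a deterministic substitute for Hoffman's bound.

**Theorem 2.**

1. *In Example 2, let $\mathcal X$ be a polytope, let $\alpha>1$, and let each component of $b$ satisfy $\|b_j\|_\alpha\le M$. Suppose the system has a solution. If $\gamma$ violates no inequality by more than $\delta\in(0,1]$, then some solution lies within $C\delta^{\kappa^{d_\gamma}}$ of $\gamma$. The constant depends only on $A,\mathcal X,\alpha,M$.*
2. *In Example 1, let Assumptions 1 and 2 hold. If $\alpha>0$, $\eta\in[0,g/4]$, $p\in\mathcal P(\alpha,\eta)$ and $\delta\in(0,1/2]$, then*
$$Q(\gamma,p)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(\gamma,\Gamma_I(p))\le C\delta(\delta+\eta)^{\rho-1}.$$

The exponent in Part 2 is sharp by Theorem 1. Since Example 1 has $d_\gamma=d+1$, the exponent in Part 1 cannot in general exceed $\kappa^{d_\gamma-2}$.

## 4. Posterior Contraction for the Identified Set

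### 4.1 From Choice Probabilities to Sets.

Following TW, define the relaxed pseudo-identified set
$$\tilde\Gamma_I^t(p)=\{\gamma:\ Q(\gamma,p)\le\inf Q(\cdot,p)+t\}.$$
The exact pseudo-identified set is $\tilde\Gamma_I^0(p)$. One difference from TW matters: $Q$ is evaluated over all of $\mathcal X$, rather than at the sampled covariates. Write $\Delta(p,p_0)=\max\{\|L-L_0\|_\infty,\|U-U_0\|_\infty\}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose $p_0\in\mathcal P(\alpha,\eta)$ with $\eta\in[0,g/4]$, and $\Delta(p,p_0)\le\delta$ with $\delta\in(0,g/8]$.*

1. *We have $d_{\mathcal H}(\tilde\Gamma_I^\delta(p),\Gamma_I(p_0))\le C\delta(\delta+\eta)^{\rho-1}$.*
2. *If also $\|L\|_\beta,\|U\|_\beta\le M'$, the same bound holds for $\tilde\Gamma_I^0(p)$, with $C$ depending on $M'$.*

Part 2 says that smoothness of the posterior draws can replace the relaxation.

### 4.2 A Prior That Attains the Rate.

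Divide $\mathcal X$ into cells of diameter about $\varepsilon_n^{1/\alpha}$. Independently across cells, draw the PMF uniformly from a finite net of polynomials. Appendix B gives the details of this prior $\Pi_n$, which depends on $n,\mathcal X,\alpha,M,g$.

**Proposition 1.** *Under Assumption 1, there is a constant $K$ such that, for all large $n$,*
$$\sup_{p_0\in\mathcal P(\alpha,0)}E_{p_0}\Pi_n\big(\Delta(p,p_0)>K\varepsilon_n\mid\text{data}\big)\le1/n.$$

Under Assumption 2, Theorem 3 then shows that the posterior for $\tilde\Gamma_I^{K\varepsilon_n}(p)$ contracts at the rate in Theorem 1. Neither the prior nor the relaxation uses $\eta$.

### 4.3 Gaussian Process Priors.

TW's stick-breaking prior sets $p_1=\Lambda(B_1)$ and $p_2=(1-p_1)\Lambda(B_2)$. Take $B_1,B_2$ to be independent centered Matérn processes of regularity $\alpha$, each conditioned on $\|B_k\|_\infty\le\bar B$. Let $b_{0,1},b_{0,2}$ be their true values.

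**Proposition 2.** *Let Assumption 1 hold with $\mathcal X=[0,1]^d$, and let $\alpha>1+d/2$. Suppose each $b_{0,k}$ lies in the Hölder and Sobolev spaces of order $\alpha$, with $\|b_{0,k}\|_\infty<\bar B$. If $\Gamma_I(p_0)\ne\emptyset$, then for every $\epsilon>0$,*
$$\Pi\big(d_{\mathcal H}(\tilde\Gamma_I^0(p),\Gamma_I(p_0))>\epsilon\mid\text{data}\big)\to0\quad\text{in probability.}$$

TW's low-level conditions require either a Slater point (their Proposition 4) or a singleton target (their Proposition 6). Proposition 2 needs neither, and so covers identified sets of intermediate dimension.

## 5. Extensions

### 5.1 Parametric Reduced Forms and Conditional Identified Sets.

Let $\Gamma_{n,I}(p)$ be TW's conditional identified set, which imposes the inequalities only at $X_1,\dots,X_n$. Their Theorem 3 gives conditions under which it converges to $\Gamma_I(p)$. The next result limits the speed of that convergence. It also shows that a parametric reduced form does not remove the repeated square roots.

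**Proposition 3.** *Let Assumption 1 hold for a polytope with $d\ge2$. There are polynomials $u,l\ge0$ with $u+l>0$ on $\mathcal X$ such that the correctly specified PMFs $p^\theta=(-l-\theta,\,u+\theta)$, $\theta\in[0,1]$, have the following properties.*

1. *$d_{\mathcal H}(\Gamma_I(p^\theta),\Gamma_I(p^0))\ge c\,\theta^{2^{1-d}}$.*
2. *The minimax risk over this one-parameter family is at least $c\,n^{-1/2^d}$.*
3. *For every $n$, with probability at least $1/2$,*
$$d_{\mathcal H}(\Gamma_{n,I}(p^0),\Gamma_I(p^0))\ge c\,n^{-2^{1-d}/(d-1)}.$$

### 5.2 Other Convex Supports.

Some restriction like Assumption 2 is needed.

**Proposition 4.** *There is a convex $\mathcal X\subset\mathbb R^2$ with infinitely differentiable boundary such that, under Assumption 1, $\inf_nR_n(\alpha,0)>0$ for all $\alpha,M>0$ and all sufficiently small $g$.*

## 6. Conclusion

In the logit model with missing outcomes, keeping covariates continuous makes the Slater margin statistically important. Its effect is governed by one exponent, which is free of $d$ on round supports and, for $\alpha>1$, decays geometrically in $d$ on polytopes. A reduced-form posterior attains the resulting rate, so on these supports no other method improves on it in the worst case. Exact rates for general convex supports and for each system in Example 2 remain open.

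## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 2 and Related Results

The first lemma shrinks a feasible affine function toward zero along one segment.

**Lemma 1.** *Let $\beta\in(1,2]$, and let $w:[0,1]\to\mathbb R$ have a derivative that is $(\beta-1)$-Hölder with constant $H$. Let $\ell$ be affine with slope $\pm m$, where $m>0$ and $|\ell(0)|\le m/2$. Suppose $w(0)\ge0$ and $w\ge\max\{\ell,-\sigma\}$ for some $\sigma>0$. Put $h=\min\{\sigma^{1/\beta},1/4\}$ and $K_1=2+2H$. If $t\in(0,1]$ and $tm\ge K_1\sigma/h$, then $w\ge t\ell$.*

*Proof.* The claim is immediate where $\ell\ge0$ or $t\ell\le-\sigma$. Take any other point $y$, and let $y_0\in[-1/2,1/2]$ be the zero of $\ell$. Then $\ell(y)<0$ and $|y-y_0|<h/K_1$, so $y+h\le1$.

For $0\le r\le\min\{y,h\}$, apply the mean value theorem on $[y-r,y]$ and $[y,y+h]$. Since $h(2h)^{\beta-1}\le2\sigma$,
$$(r+h)w(y)\ \ge\ h\,w(y-r)+r\,w(y+h)-2H\sigma r.\tag{1}$$

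If $\ell$ is decreasing, take $r=y-\max\{y_0,0\}$. Then $w(y-r)\ge0$ and $w(y+h)\ge-\sigma$. By (1),
$$w(y)\ge-K_1\sigma r/h\ge-tmr\ge t\ell(y).$$

If $\ell$ is increasing, take $r=\min\{y,h\}$. For either value of $r$, we have $h\,w(y-r)\ge-\sigma r$. Also
$$w(y+h)\ge\ell(y+h)\ge mh(1-1/K_1)\ge(K_1-1)\sigma.$$
By (1), $(r+h)w(y)\ge\sigma r(K_1-2-2H)=0$. Hence $w(y)\ge0>t\ell(y)$. ∎

Next consider a system in the unknown $a$,
$$A_j(x)'a\le u_j(x)\quad\text{for }x\in Z_j,\quad j=1,\dots,J.\tag{2}$$
Each $A_j$ is an affine vector-valued map, and each $Z_j\subseteq\mathcal X$ is a possibly empty polytope. The gradients of the $u_j$ are $(\beta-1)$-Hölder with constant $M_1$, where $\beta\in(1,2]$.

Let $V$ be the span of all $A_j(x)$ with $x\in Z_j$, and call $\dim V$ the *rank*. For a unit vector $e\in V$, the *$e$-subsystem* keeps only the inequalities with $A_j(x)'e=0$. It has the form (2) and smaller rank.

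**Lemma 2.** *Fix $(A_j,Z_j)_j$ with positive rank, $\beta$, $M_1$ and $\bar\sigma>0$. There are a finite set $E$ of unit vectors in $V$ and a constant $C$, neither depending on $(u_j)$, with the following property. Let $\sigma\in(0,\bar\sigma]$. Suppose (2) has a solution, each $u_j\ge-\sigma$ on $Z_j$, and each $e$-subsystem with $e\in E$ has a solution of norm at most $\sigma$. Then (2) has a solution of norm at most $C\sigma^\kappa$.*

*Proof.* Step 1 chooses $E$. Step 2 recenters at a solution of a subsystem. Step 3 applies Lemma 1.

**Step 1.** For a unit $e\in V$, put $f_j(x)=A_j(x)'e$. Let $c_e>0$ be the smallest nonzero value of $|f_j|$ at a vertex of $Z_j$, over all $j$.

Every $x\in Z_j$ with $0<|f_j(x)|<c_e$ lies on a segment $[x^0,x^1]\subseteq Z_j$ with $f_j(x^0)=0$ and $|f_j(x^1)|=c_e$. Indeed, suppose $f_j(x)>0$. A vertex of $Z_j\cap\{0\le f_j\le c_e\}$ with $0<f_j<c_e$ would be a vertex of $Z_j$, which is impossible. So $x$ is a convex combination of points at the two levels. The case $f_j(x)<0$ is symmetric.

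Let $\bar A=\max_j\max_{Z_j}|A_j|$. By compactness, choose a finite $E$ so that the balls of radius $c_e/(8\bar A)$ around $e\in E$ cover the unit sphere of $V$.

**Step 2.** Take a solution $a$ of (2). After projection we may assume $a\in V$, and we may assume $D=|a|>0$. Pick $e\in E$ with $|a/D-e|\le c_e/(8\bar A)$. If $D\le8\bar A\sigma/c_e$, then $a$ is already small enough.

Otherwise let $b$ solve the $e$-subsystem with $|b|\le\sigma$. Define
$$w_j=u_j-A_j'b,\qquad\ell_j=A_j'(a-b),\qquad\sigma'=(1+\bar A)\sigma.$$
On $Z_j$ we have
$$w_j\ge\max\{\ell_j,-\sigma'\},\qquad|\ell_j-Df_j|\le Dc_e/4,$$
and $w_j\ge0$ wherever $f_j=0$.

**Step 3.** Along any segment of $Z_j$ parametrized by $[0,1]$, the derivative of $w_j$ has Hölder constant at most $H=M_1\operatorname{diam}(\mathcal X)^\beta$. Take $h$ and $K_1$ from Lemma 1 with $\sigma'$ in place of $\sigma$, and set
$$t=\frac{2K_1\sigma'}{hDc_e}.$$
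Note that $\sigma'/h\le C\sigma^\kappa$. If $t>1$, then $D\le C\sigma^\kappa$ and we are done.

Suppose $t\le1$. We check that $w_j(x)\ge t\ell_j(x)$ on $Z_j$.

- If $f_j(x)=0$, then $w_j(x)\ge\max\{\ell_j(x),0\}\ge t\ell_j(x)$.
- If $|f_j(x)|\ge c_e$, then $|\ell_j(x)|\ge3Dc_e/4$. So either $\ell_j(x)\ge0$ or $t\ell_j(x)\le-\sigma'$.
- Otherwise use the segment from Step 1. There $|\ell_j(x^0)|\le Dc_e/4$ and $m=|\ell_j(x^1)-\ell_j(x^0)|\ge Dc_e/2$. Lemma 1 applies.

Thus $b+t(a-b)$ solves (2). Its norm is at most $\sigma+tD\le C\sigma^\kappa$. ∎

In Example 1, the gap between the bounds prevents any loss in dimension one.

**Lemma 3.** *Let $Z$ be a segment or a point, and let $\alpha>0$. Suppose $\|u\|_\alpha,\|l\|_\alpha\le M_1$, $u+l\ge g$ and $u,l\ge-\delta$ on $Z$, with $\delta>0$. If some affine $a$ satisfies $-l\le a\le u$ on $Z$, then one does with $\max_Z|a|\le C\delta$.*

*Proof.* Let $D=\max_Z|a|\le M_1$, assume $D>0$, and put $J=\{x\in Z:|a(x)|\le\tau D\}$ with $\tau\le1/2$. If $J$ is nonempty, then $a$ varies by at least $D/2$ on $Z$, so $J$ is an interval of relative length at most $4\tau$. Fix $\tau$ so that $u$ and $l$ oscillate by at most $g/4$ on such intervals. Then one of them is at least $g/4$ throughout $J$. By symmetry, assume it is $l$.

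If $\tau D<3\delta$ or $3\delta>g/4$, then $D\le C\delta$ already. Otherwise set $t=2\delta/(\tau D)<1$ and $b=ta-\delta$. Then $\max_Z|b|\le C\delta$ and $b\le ta-(1-t)\delta\le u$. For the lower bound:

- On $J$, we have $b\ge-3\delta\ge-l$.
- Where $a>\tau D$, we have $b\ge\delta\ge-l$.
- Where $a<-\tau D$, we have $b-a\ge\tau D-3\delta\ge0$, so $b\ge-l$. ∎

On a round support, a wide identified set must have a substantial margin.

**Lemma 4.** *Let $\mathcal X$ be round and $\beta\in(1,2]$. Suppose $\|u\|_\beta,\|l\|_\beta\le M_1$, $u+l\ge g$, and $\min\{u(x),l(x)\}\ge|a(x)|$ on $\mathcal X$ for an affine $a$. Put $D=\max_{\mathcal X}|a|$. Then some constant $b$ satisfies $\min\{u-b,l+b\}\ge cD^{1/\kappa}$ on $\mathcal X$.*

*Proof.* We may assume $0<D\le M_1$. Let $J=\{x\in\mathcal X:|a(x)|\le\tau D\}$, where $\tau<1/2$ is fixed in Case 1. Off $J$, both $u$ and $l$ exceed $\tau D$. If $J$ is empty, take $b=0$.

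Otherwise $|\nabla a|\ge D/(2\operatorname{diam}\mathcal X)$. Put $e=\nabla a/|\nabla a|$. Write each $x\in\mathcal X$ as $k+r_0\xi$, where $k$ is its projection onto $\mathcal K$ and $|\xi|\le1$.

**Case 1: some $x\in J$ has $|e'\xi|>1-\tau$.** Replacing $a$ by $-a$ if needed, assume $e'\xi>1-\tau$. Then $|e-\xi|\le\sqrt{2\tau}$. The projection property gives $\xi'(\tilde k-k)\le0$ for all $\tilde k\in\mathcal K$. Hence, for all $\tilde x\in\mathcal X$,
$$e'(\tilde x-x)\le\sqrt{2\tau}\operatorname{diam}\mathcal X+r_0\tau.$$
The $e$-coordinates of points in $J$ differ by at most $C\tau$. So $J$ lies in a cap of $\mathcal X$ of height $C\sqrt\tau$.

By strict convexity and compactness, the diameters of such caps tend to zero with $\tau$, uniformly in $e$. Fix $\tau$ so that $u$ and $l$ oscillate by at most $g/4$ on them. One of the two, say $u$, is then at least $g/4$ on $J$. The constant $b=\min\{g/8,\tau D/2\}$ satisfies $u-b\ge b$ and $l+b\ge b$ everywhere, and $b\ge cD^{1/\kappa}$.

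**Case 2: every $x\in J$ has $|e'\xi|\le1-\tau$.** Fix $x\in J$ and $0<h\le\tau/2$. If $|\xi|\le1-\tau/2$, set $\xi^\pm=\xi\pm he$. Otherwise let $v$ be the normalized component of $e$ orthogonal to $\xi$, for which $(e'v)^2\ge\tau/2$, and set $\xi^\pm=\sqrt{1-h^2}\,\xi\pm hv$.

The points $x^\pm=k+r_0\xi^\pm$ lie in $\mathcal X$ and satisfy
$$|x^\pm-x|\le Ch,\qquad|x^++x^--2x|\le Ch^2,\qquad|a(x^+)-a(x^-)|\ge cDh.$$
Taylor's theorem gives
$$2u(x)\ge u(x^+)+u(x^-)-Ch^\beta\ge cDh-Ch^\beta.$$
Take $h$ to be a small multiple of $D^{1/(\beta-1)}$. Then $u(x)\ge cD^{1/\kappa}$, and the same holds for $l$. So $b=0$ works. ∎

*Proof of Theorem 2.* Step 1 proves Part 1. The remaining steps prove Part 2.

**Step 1.** The point $\gamma+a$ is feasible exactly when $-A(x)a\le A(x)\gamma-b(x)$. This has the form (2) with $u_j\ge-\delta$. The constant $M_1$ does not depend on $\gamma$, because $A$ is affine.

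We claim that a solvable system of rank at most $r$ has a solution of norm at most $C\delta^{\kappa^r}$. For rank zero, $a=0$ is a solution. For the inductive step, apply the claim to the finitely many subsystems in Lemma 2, and use that lemma with $\sigma=C\delta^{\kappa^{r-1}}\ge\delta$. The rank is at most $d_\gamma$, so Part 1 follows.

**Step 2.** Let $\mathcal X$ be a polytope and $\eta=0$. Any $\gamma$ with $Q(\gamma,p)\le\delta\le1$ is bounded, so $u=U-\gamma$ and $l=\gamma-L$ have bounded Hölder norms.

Suppose $\alpha>1$. For a nonempty polytope $Z\subseteq\mathcal X$ of dimension $m$, we claim that $-l\le a\le u$ has a solution on $Z$ of norm at most $C_Z\delta^{\kappa^{(m-1)_+}}$. Lemma 3 gives this for $m\le1$. For $m\ge2$, the system has the form (2) with $A_j(x)=\pm(1,x')'$. A nonzero $e\in V$ is an affine function that does not vanish identically on $Z$. So each $e$-subsystem is either empty or the same system on a polytope of lower dimension. Lemma 2 completes the induction.

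Taking $Z=\mathcal X$ gives
$$\operatorname{dist}(\gamma,\Gamma_I(p))\le C\delta^\rho.\tag{3}$$
If $\alpha\le1$ and $d=1$, Lemma 3 gives (3) directly. If $\alpha\le1$ and $d\ge2$, then $\rho=0$, and (3) holds on any support by boundedness.

**Step 3.** In the cases covered by (3), allow $\eta\in[0,g/4]$. The pair $(L+\eta,U-\eta)$ is feasible and has gap at least $g/2$. The point $\gamma$ violates it by at most $\delta+\eta\le1$. By (3), some $\gamma^\circ$ with margin $\eta$ lies within $C(\delta+\eta)^\rho$ of $\gamma$. The point $(\eta\gamma+\delta\gamma^\circ)/(\delta+\eta)$ belongs to $\Gamma_I(p)$ and is within $C\delta(\delta+\eta)^{\rho-1}$ of $\gamma$.

**Step 4.** Finally, let $\mathcal X$ be round and $\alpha>1$. Let $\gamma^\circ$ attain the margin $s=s(p)\ge\eta$, and put $\bar\gamma=(\gamma+\gamma^\circ)/2$. Apply Lemma 4 with
$$u=U+\delta-\bar\gamma,\qquad l=\bar\gamma-L+\delta,\qquad a=(\gamma-\gamma^\circ)/2.$$
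The pair $(L-\delta,U+\delta)$ has margin exactly $s+\delta$, so $|\gamma-\gamma^\circ|\le C(s+\delta)^\kappa$. The feasible point $(s\gamma+\delta\gamma^\circ)/(s+\delta)$ is therefore within $C\delta(s+\delta)^{\kappa-1}\le C\delta(\eta+\delta)^{\kappa-1}$ of $\gamma$. ∎

### A.2 Proof of Theorem 3

We have $|Q(\cdot,p)-Q(\cdot,p_0)|\le\delta$, so $\tau:=\min Q(\cdot,p)\le\delta$. It follows that
$$\Gamma_I(p_0)\subseteq\tilde\Gamma_I^\delta(p)\subseteq\{\gamma:Q(\gamma,p_0)\le3\delta\}.$$
Part 1 now follows from Theorem 2.

For Part 2, $\tilde\Gamma_I^0(p)$ is the nonempty identified set of the pair $(L-\tau,U+\tau)$. This pair is within $2\delta$ of $(L_0,U_0)$, has gap at least $g/2$, and has margin at least $\eta'=(\eta-\delta)_+/2\le g/8$. Each of the two identified sets violates the other pair's inequalities by at most $2\delta$. Apply Theorem 2 to both pairs with smoothness $\beta$, which leaves $\rho$ unchanged. Since $2\delta+\eta'\ge(\delta+\eta)/2$, the bound follows. ∎

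### A.3 Proof of Theorem 1 and Related Results

The next lemma supplies the least favorable bounds.

**Lemma 5.** *Under Assumptions 1 and 2, there are $c_0,C_0>0$ such that the following holds for all small $t>0$. There are $u,l\ge0$ on $\mathcal X$ with $\|u\|_\alpha,\|l\|_\alpha\le C_0$ and $u+l\ge c_0$, and a segment $I\subseteq\mathcal X$ of length at least $c_0$ on which $u=0$, such that:*

- *(a) The pair $(-l,u)$ has margin at least $c_0t$.*
- *(b) If $\gamma\ge0$ on $\{l=0\}$, $\gamma\le0$ on $\{u=0\}$, and $\gamma(w)\le-\varepsilon<0$ for some $w\in I$, then $|\gamma|\ge c_0\varepsilon t^{\rho-1}$.*

*Proof.* Fix a smooth $\chi\ge0$ on $\mathbb R$ whose zero set is $[1/3,2/3]$. Steps 1–3 treat polytopes with $\alpha>1$ or $d=1$. Step 4 treats the remaining cases, in all of which $d\ge2$ and $\rho=\kappa$.

**Step 1: construction.** Choose affinely independent vertices $z_0,\dots,z_d$ such that each $E_j=[z_j,z_{j+1}]$ is an edge. This is possible because the edges at $z_j$ span $\mathbb R^d$, so for $j<d$ one of them leaves the affine hull of $z_0,\dots,z_j$.

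Let $W_j$ be an affine function that is nonnegative on $\mathcal X$ and vanishes there exactly on $E_j$. Let $T_j$ be affine with $T_j(z_j)=0$ and $T_j(z_{j+1})=1$. Put $\pi_j(x)=z_j+T_j(x)(z_{j+1}-z_j)$. For every affine $a$,
$$|a(x)-a(\pi_j(x))|\le C|a|\,W_j(x)\quad\text{on }\mathcal X.\tag{4}$$
Indeed, $a-a\circ\pi_j$ is affine and vanishes on $E_j$, while $W_j>0$ at all other vertices. So (4) holds at the vertices, and hence on $\mathcal X$.

Set $\sigma_0=2t$ and $\sigma_1=10t$. For $1\le j\le d-1$, set
$$y_j=\sigma_j^{1/\beta},\qquad\sigma_{j+1}=4\sigma_j/y_j=4\sigma_j^\kappa.$$
For small $t$, we have $t\le\sigma_j\le1$ and $y_j\le1/4$. Define
$$V_*=W_0+\chi(T_0),\qquad V_0=W_0+T_0^2,\qquad V_j=W_j+|T_j-y_j|^\beta\quad(1\le j\le d-1),$$
$$u=V_*\prod_{j\ge2\text{ even}}V_j,\qquad l=V_0\prod_{j\text{ odd}}V_j.$$
The $\alpha$-Hölder norms are bounded uniformly in $t$.

The zero set of $V_*$ is the middle third $I$ of $E_0$. The function $V_0$ vanishes only at $z_0$, and $V_j$ vanishes only at $q_j=(1-y_j)z_j+y_jz_{j+1}$. These sets are disjoint for every choice of $(y_j)\in[0,1/4]^{d-1}$. By compactness, there is $c>0$ such that at each $x$ at most one of these functions is below $c$. Hence $u+l\ge c_0$. Moreover, each of $u$ and $l$ is at least a constant multiple of the minimum of its own factors.

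**Step 2: property (a).** Let $a$ be affine with $a(z_j)=(-1)^j\sigma_j$ for $0\le j\le d$. Then $|a|\le C$. We show that
$$a+t\le CV_*,\qquad-a+t\le CV_0,\qquad(-1)^ja+t\le CV_j\quad(1\le j\le d-1).\tag{5}$$
By (4), it suffices to check each inequality on the line through the relevant edge, with $T=T_j$ in a bounded interval.

For $V_*$, the left side is $3t-12tT$. It is nonpositive for $T\ge1/4$, and $\chi$ is bounded below on the rest of the interval. For $V_0$, the left side is $-t+12tT\le36tT^2$.

For $j\ge1$, the left side is at most $2\sigma_j-mT$, where $m=\sigma_j+\sigma_{j+1}$ lies between $4y_j^{\beta-1}$ and $5y_j^{\beta-1}$. This is nonpositive for $T\ge y_j/2$. For $T<y_j/2$, it is at most $m(y_j-T)\le10(y_j-T)^\beta$. This proves (5).

By Step 1, $a+t\le C'u$ and $-a+t\le C'l$. So $a/C'$ has margin at least $t/C'$.

**Step 3: property (b).** Put $s_j=(-1)^j\gamma(z_j)$. Since $\gamma(z_0)\ge0$ and $\gamma(w)\le-\varepsilon$ with $w\in E_0$, we have $s_1\ge\varepsilon$. For $1\le j\le d-1$, the sign condition at $q_j$ reads
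$$(1-y_j)s_j-y_js_{j+1}\le0.$$
Therefore $s_{j+1}\ge s_j/(2y_j)=s_j\sigma_{j+1}/(8\sigma_j)$. Iterating and using $\sigma_d\ge\sigma_1^{\kappa^{d-1}}$ gives
$$s_d\ge8^{1-d}\varepsilon\,\sigma_d/\sigma_1\ge c\,\varepsilon t^{\rho-1}.$$
Since $s_d\le C|\gamma|$, property (b) holds.

**Step 4: the remaining cases.** After a translation and dilation, assume $[-1,1]^d\subseteq\mathcal X$. Choose $\varphi,y,\nu$ as follows.

- If $\alpha>1$, let $\varphi(v)=|v|^\beta$, $y=(t/(\beta-1))^{1/\beta}$ and $\nu=\beta y^{\beta-1}$.
- If $\alpha\le1$, let $\varphi(v)=(|v|-t)_+$, $y=t$ and $\nu=1$.

In both cases $f(v)=\varphi(v)-\nu v+t$ is nonnegative, $f(y)=0$, and $y$ is a constant multiple of $t^{1-\kappa}$. Define
$$u(x)=\chi(x_1)+f(x_2),\qquad l(x)=x_1^2(1-x_1)^2+f(-x_2),$$
and let $I=[1/3,2/3]\times\{(y,0,\dots,0)\}$. The norm and gap conditions hold. The affine function $-\nu x_2$ has margin at least $t$, which gives (a).

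For (b), $l$ vanishes at $(0,-y,0,\dots,0)$ and $(1,-y,0,\dots,0)$. So $\gamma\ge0$ on the segment joining these points. Comparison with $\gamma(w)\le-\varepsilon$ gives $|\gamma_2|\ge\varepsilon/(2y)\ge c\,\varepsilon t^{\kappa-1}$. ∎

*Proof of Theorem 1.* Write $r_n=\varepsilon_n(\varepsilon_n+\eta)^{\rho-1}$. For large $n$ and small $\eta_0\le g/4$, we have $\varepsilon_n\le r_n\le1$. Step 1 gives the upper bound, and Steps 2 and 3 give the lower bound.

**Step 1.** Draw $p$ from the posterior in Proposition 1, whose proof in Appendix B is independent of the theorems. Report $\tilde\Gamma_I^{K\varepsilon_n}(p)$. By Theorem 3, the risk is at most $Cr_n+1/n\le C'r_n$.

**Step 2.** Put $\lambda=M/(2C_0)$, and suppose $g\le\lambda c_0/2$. For a small constant $c_1$, let
$$h=\varepsilon_n^{1/\alpha},\qquad\varepsilon=c_1\varepsilon_n,\qquad t=(\varepsilon+\eta)/(\lambda c_0).$$
For large $n$ and small $\eta_0$, Lemma 5 applies with this $t$.

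Choose points $w_1,\dots,w_{N_h}\in I$ at mutual distances of at least $2h$, with $N_h\ge c/h$. Let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Define
$$p^0=(-\lambda l,\ \lambda u),\qquad p^m=\big(-\lambda l,\ \lambda u-\varepsilon\psi((\cdot-w_m)/h)\big).$$
Each bump has Hölder norm at most $Cc_1\le M/2$. Every pair has gap at least $\lambda c_0-\varepsilon\ge g$ and margin at least $\lambda c_0t-\varepsilon=\eta$. So all of them belong to $\mathcal P(\alpha,\eta)$.

We have $0\in\Gamma_I(p^0)$. For $m\ge1$, every element of $\Gamma_I(p^m)$ meets the conditions of Lemma 5(b). Hence $\operatorname{dist}(0,\Gamma_I(p^m))\ge2c_2r_n$ for some $c_2\in(0,1)$.

**Step 3.** Let $P_m$ be the law of the sample under $p^m$, and let $\bar P$ be the average of $P_1,\dots,P_{N_h}$. The bumps have disjoint interiors. So the product of two different likelihood ratios $dP_m/dP_0$ has mean one under $P_0$. Each squared ratio has mean at most $(1+C\varepsilon^2h^d)^n$. Since $n\varepsilon_n^2h^d=\log n$,
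$$\chi^2(\bar P,P_0)\le N_h^{-1}n^{Cc_1^2}\to0$$
for small $c_1$, uniformly in $\eta$.

Given $\hat\Gamma$, reject $P_0$ when $\operatorname{dist}(0,\hat\Gamma)\ge c_2r_n$. Under any hypothesis, an error of this test implies a Hausdorff error of at least $c_2r_n$. The error probabilities under $P_0$ and $\bar P$ sum to at least $1-o(1)$. For large $n$, some hypothesis therefore has Hausdorff error at least $c_2r_n$ with probability at least $1/3$. ∎

## Appendix B. Proofs of Propositions

### B.1 Proofs for Section 4

*Proof of Proposition 1.* Step 1 builds the prior and Step 2 bounds the posterior.

**Step 1.** Let $c_3>0$ bound all response probabilities from below on $\mathcal P(\alpha,0)$. Put $h=\varepsilon_n^{1/\alpha}$, and partition $\mathcal X$ into the Voronoi cells of a maximal $h$-separated subset. Up to their boundaries, the cells are convex, with diameter at most $2h$ and volume of order $h^d$. For large $n$ there are at most $n$ cells.

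On a cell $S$, consider PMFs whose entries are polynomials of degree at most $\lceil\alpha\rceil-1$ and are at least $c_3/2$. They form a bounded subset of a normed space of fixed dimension. So they contain an $\varepsilon_n$-net $F_S$ in the supremum norm with at most $n^C$ elements. Under $\Pi_n$, the restrictions of $p$ to the cells are independent and uniform on the sets $F_S$.

The Taylor polynomials of the entries of $p_0$ sum to one. Hence some $p^*\in F_S$ is within $C\varepsilon_n$ of $p_0$ on $S$.

**Step 2.** The posterior factorizes over cells. Let $R(p)$ be the likelihood ratio of $p$ to $p_0$ for the observations in $S$.

For polynomials $q$ of bounded degree and convex $S$, John's ellipsoid theorem and equivalence of norms give $\int_Sq^2\ge c\operatorname{vol}(S)\sup_Sq^2$. Apply this to $p-p^*$, where $p\in F_S$ differs from $p_0$ by more than $K'\varepsilon_n$ somewhere on $S$. For large $K'$, we get $\int_S|p-p_0|^2\ge cK'^2\log n/n$. Computing the Hellinger affinity and the $\chi^2$ divergence then gives
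$$E\,R(p)^{1/2}\le n^{-cK'^2},\qquad E\,R(p^*)^{-1}\le n^C,$$
with $c,C$ independent of $K'$.

The posterior mass of $p$ is at most $\min\{1,R(p)/R(p^*)\}\le(R(p)/R(p^*))^{1/4}$. By the Cauchy–Schwarz and Jensen inequalities, its mean is at most $n^{C/4-cK'^2/2}$. The sum over all such $p$ and all cells is at most $1/n$ for large $K'$. Finally, the map from probabilities to $(L,U)$ is Lipschitz where all entries are at least $c_3/2$. ∎

*Proof of Proposition 2.* Put $\delta_n=n^{-\alpha/(2\alpha+d)}$ and $f=B_k-b_{0,k}$. Choose $b\in(1,2)$ with $b+d/2<\alpha$. Then choose $a\in(b+d/2,\alpha)$ so close to $\alpha$ that
$$\frac{b+d/2}{2a+d}<\frac{\alpha}{2\alpha+d}.\tag{6}$$

I use two results of TW for this prior. With posterior probability tending to one in probability:

- $\|p-p_0\|_{n,2}\le C\delta_n$, where $\|\cdot\|_{n,2}$ is the empirical $L^2$ norm. This is their Proposition 7, with the Matérn rate stated after it.
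- $\|B_k\|_a\le C\sqrt n\,\delta_n$. This is Step 1 in the proof of their Proposition 8. That step uses only Gaussian concentration and their prior mass bound, and not their wavelet condition.

The map from $p$ to $(B_1,B_2)$ is Lipschitz under the truncation. So $\|f\|_{n,2}\le C\delta_n$ and $\|f\|_a\le C\sqrt n\,\delta_n$.

Let $h=n^{-1/(2a+d)}$, and divide $\mathcal X$ into cubes with sides of order $h$. By Chernoff's bound, with probability tending to one, each cube contains at least $cnh^d$ sample points. Each then contains a point where $|f|\le C\delta_nh^{-d/2}$. Thus
$$\|f\|_\infty\le C\delta_nh^{-d/2}+Ch\|f\|_1.$$
The standard interpolation inequality on the cube states that
$$\|f\|_v\le C\big(r^{-v}\|f\|_\infty+r^{a-v}\|f\|_a\big),\qquad0<v<a,\quad0<r\le1.$$
Use it with $v=1$ and $r$ a large multiple of $h$. Since $h^a\sqrt n=h^{-d/2}$, we obtain $\|f\|_\infty\le C\delta_nh^{-d/2}$. Using it again with $v=b$ and $r=h$ gives $\|f\|_b\le C\delta_nh^{-b-d/2}$, which tends to zero by (6).

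The pair $(L,U)$ is a smooth function of $(B_1,B_2)$. So its $b$-Hölder norm stays bounded and $\Delta(p,p_0)\to0$. Apply Part 2 of Theorem 3 with smoothness $b$ and $\eta=0$. The exponent $(1-1/b)^{d-1}$ is positive, which proves the claim. ∎

### B.2 Proofs for Section 5

*Proof of Proposition 3.* Use Step 1 of Lemma 5 with $\beta=2$, every $y_j=0$, and $\chi(T)=(T-1/2)^2$. Then $u$ and $l$ are polynomials. Their factors still have disjoint zero sets, so the lower bounds on $u$, $l$ and $u+l$ from that step remain valid.

**Step 1.** Let $\gamma\in\Gamma_I(p^0)$. It is nonnegative at $z_0$ and $z_1$ and nonpositive at their midpoint. So $\gamma(z_1)=0$.

Suppose $\gamma(z_j)=0$ for some $1\le j\le d-1$. On $E_j$ we have $(-1)^j\gamma\le CT_j^2$, which forces $(-1)^{j+1}\gamma(z_{j+1})\ge0$. If $j+1\le d-1$, the zero of $V_{j+1}$ at $z_{j+1}$ gives the reverse inequality, so $\gamma(z_{j+1})=0$. By induction,
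$$(-1)^d\gamma(z_d)\ge0\quad\text{for all }\gamma\in\Gamma_I(p^0).\tag{7}$$

**Step 2.** Put $\sigma_j=\theta^{2^{1-j}}$ for $1\le j\le d$. Let $a$ be affine with $a(z_0)=\theta$ and $(-1)^ja(z_j)=-\sigma_j$ for $j\ge1$. Then $a=\theta$ on the line through $E_0$. On the line through $E_j$ with $j\ge1$,
$$(-1)^ja=-\sigma_j+(\sigma_j+\sigma_{j+1})T\le-\sigma_j+2\sqrt{\sigma_j}\,|T|\le T^2.$$
By (4),
$$a\le\theta+CW_0,\qquad-a\le CV_0,\qquad(-1)^ja\le CV_j\quad(1\le j\le d-1).\tag{8}$$
Hence $-C'l\le a\le\theta+C'u$ with $C'\ge1$, so $a/C'\in\Gamma_I(p^\theta)$. By (7), its distance from $\Gamma_I(p^0)$ is at least $c\sigma_d$. This proves Part 1.

**Step 3.** The Hellinger distance between single observations under $p^\theta$ and $p^0$ is at most $C\theta$. For $\theta=c/\sqrt n$, the two sample laws are within $1/2$ in total variation. Le Cam's two-point bound and Part 1 give Part 2.

For Part 3, the set $\{x\in\mathcal X:W_0(x)<\theta\}$ lies within $C\theta$ of $E_0$, so it has probability at most $C\theta^{d-1}$. Take $\theta=(c/n)^{1/(d-1)}$. With probability at least $1/2$, this set contains no sample point. The first inequality in (8) then gives $a\le(C+1)V_*$ at every sample point. So a fixed multiple of $a$ belongs to $\Gamma_{n,I}(p^0)$, and (7) gives Part 3. ∎

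*Proof of Proposition 4.* Let $\varphi(v)=0$ for $v\le0$ and $\varphi(v)=e^{-1/v}$ for $v>0$. This function is smooth and convex on $[-1,1/4]$. Let $\mathcal X\subseteq\{x_2\ge0\}$ be a smooth convex body whose lower boundary over $[-1,1/4]$ is the graph of $\varphi$.

Take a smooth $\psi$ supported in $[-1,1]$ with $0\le\psi\le1=\psi(0)$. For a small $\lambda\in(0,1)$, define $p=(L,U)$ by
$$U=\lambda\{x_2+\psi(4x_1+2)\},\qquad L=-\lambda\{x_2+(x_1+\tfrac12)^2\}.$$
The Hölder norms are at most $M/2$, and $U-L\ge2g$ for small $g$. The affine function $\lambda x_2$ belongs to $\Gamma_I(p)$.

For small $\delta>0$, put $\psi_\delta(v)=\psi(v/\delta-2)$. Let $c_\delta$ be the minimum of $\varphi/\psi_\delta$ over $\{\psi_\delta>0\}$. It is attained at some $r\in(\delta,3\delta)$, and $c_\delta\le\varphi(2\delta)$. Define
$$p^\delta=(L,U_\delta),\qquad U_\delta=U-\lambda c_\delta\psi_\delta(x_1).$$
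Then $L\le0\le U_\delta$ on $\mathcal X$. Also $\|U_\delta-U\|_\alpha\le C\varphi(2\delta)\delta^{-\alpha}\to0$. So $p^\delta\in\mathcal P(\alpha,0)$ for small $\delta$.

Any $\gamma\in\Gamma_I(p^\delta)$ is nonpositive at $(-1,0)$ and $(0,0)$ and nonnegative at $(-1/2,0)$. Thus $\gamma=\gamma_2x_2$. Since $U_\delta(r,\varphi(r))=0$ and $\varphi(r)>0$, we get $\gamma_2\le0$. Therefore $d_{\mathcal H}(\Gamma_I(p),\Gamma_I(p^\delta))\ge\lambda$.

For each fixed $n$, the total variation distance between the two sample laws tends to zero with $\delta$. Le Cam's two-point bound gives $R_n(\alpha,0)\ge\lambda/2$. ∎
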